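\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\da}{\downarrow}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eK}{\mathbf{K}}
\newcommand{\eE}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}

\begin{document}
\title{Sharp converses to the linear programming refinement of Ky Fan's majorization relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alhejji's linear programming bound on the sum of the $k$ largest eigenvalues of $A+B$ is exact when $A$ and $B$ commute. Here its worst-case accuracy is determined for positive semi-definite summands that need not commute. The bound is shown to be at most $\kappa=1.6036\ldots$ times the true value, where $\kappa$ is given by complete elliptic integrals. For each $k$, no smaller constant works in all dimensions. For summands with spectra in $[0,1]$, the additive error is shown to be $O(k\|[A,B]\|^{1/3})$ uniformly in the dimension, and the exponent is optimal. The data of the program, namely the two spectra and the alignment terms of order $k$, are then examined in their own right. If two pairs of positive semi-definite operators have the same spectra and the first has no larger alignment terms, then its eigenvalue sum is at most a constant times that of the second. The best dimension-free constant is shown to equal $3/2$ for $k=1$ and to converge to $\kappa$ as $k$ grows.
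\end{abstract}

\section{Introduction}
\label{sec: intro}
Additivity questions in quantum information theory often come down to the spectrum of a sum of positive semi-definite operators. The spectra of the summands are usually known, while the relative position of their eigenvectors is known only in part. Fan's majorization relation \cite{Fan} uses the spectra alone. It is natural to ask how much is gained by also using the angles between spectral subspaces, and how much these angles leave undetermined.

Let $A$ and $B$ be self-adjoint operators on $\bC^d$ and let $k\in[d]:=\{1,\ldots,d\}$. We write $\la_1(A)\geq\cdots\geq\la_d(A)$ for the eigenvalues of $A$ and $s_k(A)$ for the sum of the first $k$. Fix orthonormal eigenbases ordered in the same way, and let $P_{\da\ell}(A)$ project onto the span of the first $\ell$ eigenvectors of $A$. In Ref.~\cite{Alhejji}, Alhejji introduced the \textit{alignment terms} of order $k$,
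\begin{align}
\alpha^{(k)}_{(\ell_1,\ell_2)}:=s_k\big(P_{\da\ell_1}(A)+P_{\da\ell_2}(B)\big),
\end{align}
and the linear program
\begin{equation}
\label{eq: lp}
\begin{aligned}
\max\ &\sum_{i=1}^d\la_i(A)z_i+\sum_{i=1}^d\la_i(B)z'_i\\
\text{s.t.}\ &z,z'\in[0,1]^d,\qquad \sum_{i=1}^d z_i=\sum_{i=1}^d z'_i=k,\\
&\sum_{i\leq\ell_1}z_i+\sum_{i\leq\ell_2}z'_i\leq\alpha^{(k)}_{(\ell_1,\ell_2)}\quad\text{for all }\ell_1,\ell_2\in[d].
\end{aligned}
\end{equation}
He showed that its optimal value $u_k(A,B)$ does not depend on the eigenbases and satisfies
\begin{align}
\label{eq: known}
s_k(A+B)\leq u_k(A,B)\leq s_k(A)+s_k(B),
\end{align}
with equality on the left for commuting summands. From this he derived a majorization relation for a sum of two bipartite tensor products, and with it the $2$-letter case of the spin alignment conjecture of Leditzky et al.~\cite{Leditzky}. Alhejji and Kelson-Packer \cite{AKP} have since used the same program to extend the relation to any number of tensor factors.

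In both works, the program is ultimately evaluated at a commuting pair. We know of no study of its accuracy at other pairs. For positive semi-definite summands, Eq.~\ref{eq: known} gives $u_k(A,B)\leq2s_k(A+B)$, but Fan's bound has that guarantee already. Do the alignment constraints improve the worst case at all? Our main result says by exactly how much they do.

Let $\eK$ and $\eE$ denote the complete elliptic integrals of the first and second kind, as functions of the modulus. Let $q=0.4787\ldots$ be the unique solution in $(0,1)$ of
\begin{align}
\label{eq: q}
(1+q)\eK(q)-\eE(q)=1,
\end{align}
and put $\kappa:=2q\eK(q)=1.6036\ldots$.

\begin{thm}
\label{thm: ratio}
Let $A,B$ be positive semi-definite operators on $\bC^d$ and let $k\in[d]$. Then
\begin{align}
u_k(A,B)\leq\kappa\,s_k(A+B).
\end{align}
For each fixed $k$, no smaller constant works in all dimensions.
\end{thm}

Exactness for commuting summands turns out to be stable. Since $A$ and $B$ are within distance $O(\|[A,B]\|^{1/2})$ of a commuting pair \cite{KS}, one might expect an error of that order. The correct exponent is smaller.

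\begin{thm}
\label{thm: cube root}
There is an absolute constant $C$ such that, for all operators $0\leq A,B\leq I$ on $\bC^d$ and all $k\in[d]$,
\begin{align}
u_k(A,B)-s_k(A+B)\leq Ck\,\|[A,B]\|^{1/3}.
\end{align}
Conversely, for all integers $k\geq1$ and $n\geq2$, there are operators $0\leq A,B\leq I$ on $\bC^{2nk}$ with $\|[A,B]\|\leq n^{-3}$ and $u_k(A,B)-s_k(A+B)\geq k/(2n)$.
\end{thm}

The loss in Thm.~\ref{thm: ratio} could come from the program or from the data it is given. To tell these apart, we compare pairs of operators through their data. For $x,y\in\bR$, let $P_x$ and $Q_y$ be the spectral projectors of $A$ for $(x,\infty)$ and of $B$ for $(y,\infty)$. Tildes mark the same objects for a second pair.

\begin{definition}
A pair $(A,B)$ is \textit{$k$-dominated} by a pair $(\tilde A,\tilde B)$ on the same space if $\la(A)=\la(\tilde A)$, $\la(B)=\la(\tilde B)$, and
\begin{align}
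\label{eq: domination}
s_k(P_x+Q_y)\leq s_k(\tilde P_x+\tilde Q_y)\quad\text{for all }x,y\in\bR.
\end{align}
We denote by $\gamma_k$ the least constant such that $k$-domination implies $s_k(A+B)\leq\gamma_k\,s_k(\tilde A+\tilde B)$ for positive semi-definite pairs in all dimensions $d\geq k$.
\end{definition}

The quantities in Eq.~\ref{eq: domination} are the alignment terms that do not split an eigenspace. The method of Refs.~\cite{Alhejji,AKP} is a comparison of this kind, with constant $1$, in which the dominating pair commutes. The next theorem allows any positive semi-definite dominating pair.

\begin{thm}
\label{thm: comparison}
It holds that $\gamma_1=3/2$ and, for every $k\geq1$,
\begin{align}
\max\Big(\frac32,\ \kappa-\frac{4}{3k}\Big)\leq\gamma_k\leq\kappa.
\end{align}
\end{thm}

So for $k=1$ the data permit a better worst-case guarantee than the program gives. For large $k$, the program is nearly optimal among upper bounds that are monotone under $k$-domination. The case $k=1$ rests on the sharp inequality
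\begin{align}
\label{eq: three halves intro}
\|A+B\|\leq\frac32\sup_{x,y\geq0}\|xP_x+yQ_y\|
\end{align}
for positive semi-definite $A$ and $B$ (Prop.~\ref{prop: three halves}). It resembles Muckenhoupt's criterion for weighted Hardy inequalities \cite{Muckenhoupt}, where a test at each threshold determines a norm up to a constant. A related upper bound of Kittaneh \cite{Kittaneh} uses $\|A^{1/2}B^{1/2}\|$, whereas Eq.~\ref{eq: three halves intro} needs only eigenvalues and angles.

\subsection{Structure of the paper}
Sec.~\ref{sec: prelims} collects standard facts. In Sec.~\ref{sec: accuracy}, we prove Thm.~\ref{thm: ratio} and give the example in Thm.~\ref{thm: cube root}. Thm.~\ref{thm: comparison} is proven in Sec.~\ref{sec: comparison}, and Sec.~\ref{sec: conclusion} records what is left open. The upper bound in Thm.~\ref{thm: cube root} is proven in App.~\ref{sec: appendix}.

\section{Notation and background}
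\label{sec: prelims}
All spaces are finite dimensional. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. In operator expressions, a scalar stands for that multiple of the identity. Negative powers of a positive semi-definite operator are taken on its support and are zero on its kernel. Fan's maximum principle states that $s_k(H)$ is the maximum of $\tr(XH)$ over $0\leq X\leq I$ with $\tr X=k$. See Ref.~\cite{Bhatia} for background.

For $x,y\in(0,1]$, we define
\begin{align}
h(x):=\sqrt{\frac{1-x}{x}},\qquad c(x,y):=\min\big(1,h(x)h(y)\big).
\end{align}
Both functions are continuous and non-increasing in each argument, and $c(x,y)=1$ when $x+y\leq1$.

Two projectors $P$ and $Q$ split into common blocks of dimension at most $2$ \cite{Halmos}. If both are nonzero and $x,y\geq0$, then a computation in these blocks gives
\begin{align}
\label{eq: two projectors}
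\|xP+yQ\|=\tfrac12\Big(x+y+\sqrt{(x-y)^2+4xy\|PQ\|^2}\Big).
\end{align}
In particular, $\|P+Q\|=1+\|PQ\|$. For arbitrary projectors and $x,y\in(0,1]$, it follows that
\begin{align}
\label{eq: test}
\|xP+yQ\|\leq1\iff\|PQ\|\leq c(x,y).
\end{align}
The eigenvalues of $P+Q$ that exceed $1$ are the numbers $1+\sigma$, where $\sigma$ runs over the nonzero singular values of $PQ$. Hence
\begin{align}
\label{eq: alignment vs angles}
s_k(P+Q)\leq k+\|PQ\|_{(k)}.
\end{align}

The positive part of a self-adjoint operator $H$ is $H_+$. Since $\tr H_+=\max_{0\leq T\leq I}\tr(TH)$, the map $H\mapsto\tr H_+$ is monotone and subadditive. For positive semi-definite $A$ and $B$, the Gram operator
\begin{align}
\label{eq: gram}
G:=\begin{pmatrix}A&A^{1/2}B^{1/2}\\B^{1/2}A^{1/2}&B\end{pmatrix}
\end{align}
has the same nonzero eigenvalues as $A+B$. Testing $G-b$ against block diagonal $T$ gives, for $b\geq0$, a case of Rotfel'd's inequality:
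\begin{align}
\label{eq: rotfeld}
\tr(A-b)_++\tr(B-b)_+\leq\tr(A+B-b)_+.
\end{align}

\section{Accuracy of the linear programming bound}
\label{sec: accuracy}
Throughout this section, $A$ and $B$ are positive semi-definite. We first index the program by thresholds. Call a pair of functions $(f,g)$ on $\bR$ \textit{admissible} if
\begin{align}
f(x)=\tr(XP_x),\qquad g(y)=\tr(YQ_y)
\end{align}
for some operators $0\leq X,Y\leq I$ of trace $k$, and
\begin{align}
\label{eq: admissible}
f(x)+g(y)\leq s_k(P_x+Q_y)\quad\text{for all }x,y\in\bR.
\end{align}
By Fan's maximum principle, Eq.~\ref{eq: admissible} is automatic when one of the two projectors is $0$ or $I$.

\begin{lem}
\label{lem: thresholds}
The value $u_k(A,B)$ is the maximum of $\int_0^\infty f+\int_0^\infty g$ over admissible pairs.
\end{lem}
\begin{proof}
Since $A=\int_0^\infty P_x\,dx$ and $B=\int_0^\infty Q_y\,dy$, the quantity being maximized is $\tr(XA)+\tr(YB)$. We allow $\ell_1=0$ and $\ell_2=0$ in Eq.~\ref{eq: lp}, with $P_{\da0}:=0$; the added constraints are redundant. A feasible point $(z,z')$ then gives an admissible pair of the same value, with $X$ and $Y$ diagonal in the two eigenbases.

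For the converse, we adapt the third remark after Theorem~3.2 in Ref.~\cite{Alhejji}. Call $\ell$ a break of $A$ if $P_{\da\ell}(A)=P_x$ for some $x$. Let $p<p'$ be consecutive breaks. The weight $\tr X(P_{\da p'}(A)-P_{\da p}(A))$ lies in $[0,p'-p]$. Distribute it over $z_{p'},z_{p'-1},\ldots,z_{p+1}$ in this order, filling each coordinate to $1$ before starting the next. The partial sums $S(\ell):=\sum_{i\leq\ell}z_i$ satisfy
\[
S(\ell)=\max\big(S(p),\,S(p')-(p'-\ell)\big),\qquad p\leq\ell\leq p'.
\]
So each $\ell$ has a break $\ell^*$ with $S(\ell)=S(\ell^*)-(\ell^*-\ell)_+$. Construct $z'$ and $S'$ from $Y$ likewise. By Eq.~\ref{eq: admissible},
\[
S(\ell_1)+S'(\ell_2)\leq\alpha^{(k)}_{(\ell_1^*,\ell_2^*)}-(\ell_1^*-\ell_1)_+-(\ell_2^*-\ell_2)_+\leq\alpha^{(k)}_{(\ell_1,\ell_2)}.
\]
The last step holds because raising an index by one adds a rank-$1$ projector, which increases the alignment term by an amount in $[0,1]$. Thus $(z,z')$ is feasible and has the same value.
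\end{proof}

Let $I_k$ be the identity on $\bC^k$. We have $s_k(H\otimes I_k)=k\,s_1(H)$ for every self-adjoint $H$. Tensoring $X$ and $Y$ with $I_k$ therefore shows that
\begin{align}
\label{eq: copies}
u_k(A\otimes I_k,B\otimes I_k)\geq k\,u_1(A,B).
\end{align}

\subsection{The meaning of the constant}
To bound $u_k$, we match each threshold of $A$ with a threshold of $B$ and integrate Eq.~\ref{eq: admissible}. Consider $k=1$ and $\|A+B\|=1$. Since $xP_x+yQ_y\leq A+B$, matching $x$ with $y$ costs at most $1+c(x,y)$. This is an optimal transport problem on the unit interval, and $\kappa$ is its value. The function $F$ below is a Kantorovich potential for it \cite{Villani}; we verify what we need directly.

The left hand side of Eq.~\ref{eq: q} is continuous and strictly increasing in $q$. The elementary bounds
\[
1+\frac{q^2}4\leq\frac2\pi\eK(q)\leq\frac1{\sqrt{1-q^2}},\qquad \sqrt{1-q^2}\leq\frac2\pi\eE(q)\leq1-\frac{q^2}4
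\]
show that it is at most $\pi\sqrt2/6<1$ at $1/3$ and at least $21\pi/64>1$ at $1/2$. So the solution $q$ exists, is unique, and gives
\begin{align}
a:=\frac{1-q}{1+q}\in\Big(\frac13,\frac12\Big).
\end{align}
We match $x\in[a,1]$ with $\bar x:=1+a-x$. Define
\begin{align}
w(x):=\frac{h(\bar x)}{x\,h(x)}=\sqrt{\frac{x-a}{x\bar x(1-x)}}\quad(a<x<1),\qquad\theta(x):=\min\Big(1,\frac32-x\Big).
\end{align}

\begin{lem}
\label{lem: integrals}
It holds that
\begin{align}
\int_a^1w(x)\,dx=\kappa,\qquad\int_a^1\frac{w(x)}{2x}\,dx=1,\qquad\int_a^1w(x)\theta(x)\,dx\geq1.
\end{align}
\end{lem}
\begin{proof}
Substitute $x=(1+q\sin\varphi)/(1+q)$ with $|\varphi|<\pi/2$, and write $\Delta:=(1-q^2\sin^2\varphi)^{1/2}$. Then
\[
w(x)\,dx=\frac{q(1+\sin\varphi)}{\Delta}\,d\varphi,\qquad\frac1{2x}=\frac{(1+q)(1-q\sin\varphi)}{2\Delta^2}.
\]
Odd terms integrate to zero, so the first integral is $2q\eK(q)$. By the standard identity $\int_0^{\pi/2}\Delta^{-3}d\varphi=\eE(q)/(1-q^2)$, the second is
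\[
(1+q)\int_0^{\pi/2}\frac{\Delta^2-(1-q)}{\Delta^3}\,d\varphi=(1+q)\eK(q)-\eE(q)=1.
\]

For the third, we claim that $w(x)/x$ is increasing. Twice its logarithmic derivative is
\[
\frac1{x-a}+\frac1{1-x}+\frac1{\bar x}-\frac3x.
\]
Recall that $a>1/3$. If $x\leq1/2$, then $x-a<x/3$, so the first term exceeds $3/x$. If $x\geq1/2$, the first two terms sum to at least $4/(1-a)>6\geq3/x$. This proves the claim. Now $x\theta(x)-\frac12$ equals $x-\frac12\leq0$ on $[a,\frac12]$ and $(x-\frac12)(1-x)\geq0$ on $[\frac12,1]$. Using the second identity, we obtain
\[
\int_a^1w\theta\,dx-1=\int_a^1\frac{w(x)}x\Big(x\theta(x)-\frac12\Big)dx\geq2w\Big(\frac12\Big)\Big(\frac1{48}-\frac12\Big(\frac12-a\Big)^2\Big).
\]
The last factor is at least $1/48-1/72>0$.
\end{proof}

Define $F(x):=1$ on $[0,a]$ and $F(x):=\int_x^1w(r)/(2r)\,dr$ on $[a,1]$. By Lem.~\ref{lem: integrals}, $F$ is continuous, and it decreases strictly from $1$ to $0$ on $[a,1]$.

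\begin{lem}
\label{lem: potential}
For all $x,y\in(0,1]$, $F(x)+F(y)\leq1+c(x,y)$. Moreover,
\begin{align}
\label{eq: kappa as cost}
\kappa=2\int_0^1F(x)\,dx=1+a+\int_a^1h(x)h(\bar x)\,dx.
\end{align}
\end{lem}
\begin{proof}
Since $h'(x)=-1/(2x^2h(x))$, we have $F'(x)=h'(x)h(\bar x)$ on $(a,1)$. The function $D(x,y):=1+h(x)h(y)-F(x)-F(y)$ is symmetric and continuous on $[a,1]^2$, and
\[
\partial_yD(x,y)=h'(y)\big(h(x)-h(\bar y)\big).
\]
This derivative is negative for $y<\bar x$ and positive for $y>\bar x$, so $D(x,y)\geq D(x,\bar x)$. Both partial derivatives vanish at $(x,\bar x)$ for $a<x<1$, so $D(x,\bar x)=D(a,1)=0$. Lowering an argument below $a$ increases $h$ and leaves $F$ unchanged. Hence $D\geq0$ on $(0,1]^2$. Together with $F\leq1$, this proves the inequality.

Integration by parts gives $2\int_0^1F=-2\int_a^1xF'(x)\,dx=\int_a^1w=\kappa$. Also, $2\int_0^1F=2a+\int_a^1(F(x)+F(\bar x))\,dx$, and $D(x,\bar x)=0$ gives the second equality.
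\end{proof}

\subsection{Bounding the alignment terms by the spectrum of the sum}
For $k>1$, we normalize the $k$th eigenvalue of $A+B$ to $1$, and we have to account for the eigenvalues above it. Write $\ex(H):=\tr(H-1)_+$. In the following estimate, the subtracted terms will pay for the thresholds above $1$.

\begin{prop}
\label{prop: angles}
There are numbers $t_1,t_2\geq0$ with $t_1+t_2=\ex(A+B)$ such that, for all $x,y\in(0,1)$,
\begin{equation}
\begin{aligned}
\|P_xQ_y\|_{(k)}\leq k\,h(x)h(y)&+\frac{h(y)}{x\,h(x)}\big(t_1-\theta(x)\ex(A)\big)\\
&+\frac{h(x)}{y\,h(y)}\big(t_2-\theta(y)\ex(B)\big).
\end{aligned}
\end{equation}
\end{prop}
\begin{proof}
Let $Z:=(G-1)_+$, with $G$ as in Eq.~\ref{eq: gram}. Denote the diagonal blocks of $Z$ by $Z_1,Z_2$ and their traces by $t_1,t_2$. Then $t_1+t_2=\ex(A+B)$. Both $Z$ and $Z+1-G$ are positive semi-definite. With $J:=I\oplus(-I)$, it follows that
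\begin{align}
\label{eq: block}
Z+J(Z+1-G)J=\begin{pmatrix}2Z_1+1-A&A^{1/2}B^{1/2}\\B^{1/2}A^{1/2}&2Z_2+1-B\end{pmatrix}\geq0.
\end{align}
Let $\hat A,\hat Z_1$ be the compressions of $A,Z_1$ to the range of $P_x$. On that range, define
\[
N_1:=\hat A^{-1/2}(2\hat Z_1+1-\hat A)\hat A^{-1/2}-h(x)^2=\hat A^{-1/2}\Big(2\hat Z_1-\frac{\hat A-x}{x}\Big)\hat A^{-1/2}.
\]
Define $N_2$ on the range of $Q_y$ in the same way.

Let $\sigma_1\geq\sigma_2\geq\cdots$ be the nonzero singular values of $P_xQ_y$. The singular vectors form orthonormal families $(\xi_j)$ and $(\zeta_j)$ in the ranges of $P_x$ and $Q_y$, with $\langle\xi_j,\zeta_j\rangle=\sigma_j$. Put $\rho:=h(y)/h(x)$. Evaluating Eq.~\ref{eq: block} at $\rho^{1/2}A^{-1/2}\xi_j\oplus(-\rho^{-1/2}B^{-1/2}\zeta_j)$ gives
\[
2\sigma_j\leq2h(x)h(y)+\rho\langle\xi_j,N_1\xi_j\rangle+\rho^{-1}\langle\zeta_j,N_2\zeta_j\rangle.
\]
Summing over $j\leq k$ yields
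\[
\|P_xQ_y\|_{(k)}\leq k\,h(x)h(y)+\frac\rho2\tr(N_1)_++\frac1{2\rho}\tr(N_2)_+.
\]
By symmetry, it remains to prove
\begin{align}
\label{eq: N bound}
\tr(N_1)_+\leq\frac2x\big(t_1-\theta(x)\ex(A)\big).
\end{align}

We have $\hat Z_1\geq0$, $\hat Z_1\geq\hat A-1$, $\hat A\geq x$, $\tr\hat Z_1\leq t_1$ and $\ex(\hat A)=\ex(A)$. Apply Eq.~\ref{eq: rotfeld} to the operators $\hat Z_1+1-\hat A$ and $\hat A-x$ with $b=1-x$. The result is $\tr(\hat Z_1+x-\hat A)_++\ex(A)\leq t_1$. Since $\hat A^{-1}\leq1/x$,
\begin{align}
\label{eq: first piece}
\tr\big(\hat A^{-1}(\hat Z_1+x-\hat A)_+\big)\leq\frac1x\big(t_1-\ex(A)\big).
\end{align}
Next, let $R$ be the spectral projector of $\hat A$ for $(1,\infty)$. Then $x\hat A^{-1}\leq1-(1-x)R$ and $\tr(R\hat Z_1)\geq\tr R(\hat A-1)=\ex(A)$. Therefore
\begin{align}
\label{eq: second piece}
\tr(\hat A^{-1}\hat Z_1)\leq\frac1x\big(t_1-(1-x)\ex(A)\big).
\end{align}
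With $\beta:=\min(2,1/x)$, we have
\[
N_1\leq\hat A^{-1/2}\big(\beta(\hat Z_1+x-\hat A)_++(2-\beta)\hat Z_1\big)\hat A^{-1/2}.
\]
The right hand side is positive semi-definite, so its trace bounds $\tr(N_1)_+$. Eqs.~\ref{eq: first piece} and \ref{eq: second piece} now give Eq.~\ref{eq: N bound}, because $\beta+(2-\beta)(1-x)=2\theta(x)$.
\end{proof}

The next example makes the angles between spectral subspaces as small as Eq.~\ref{eq: test} allows, at every point of a grid.

\begin{example}
\label{ex: extremal}
Fix $n\geq1$. For each $(x,y)\in\{1/n,2/n,\ldots,1\}^2$, take a pair $(xP,yQ)$, where $P$ and $Q$ are rank-$1$ projectors on $\bC^2$ with $\|PQ\|=c(x,y)$. Let $(A_n,B_n)$ be the direct sum of these $n^2$ pairs. By Eq.~\ref{eq: test}, $\|A_n+B_n\|\leq1$, and the block $(1,1)$ gives equality.

For $x\in[0,1)$, let $x^+$ be the least multiple of $1/n$ that is greater than $x$. The block $(x^+,y^+)$ shows that the spectral projectors of $(A_n,B_n)$ satisfy
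\begin{align}
\label{eq: extremal angles}
\|P_x+Q_y\|\geq1+c(x^+,y^+)\quad\text{for all }x,y\in[0,1).
\end{align}
Let $X$ put weight $F(i/n)-F((i+1)/n)$ on an eigenvector of $A_n$ with eigenvalue $i/n$, for $0\leq i<n$. Define $Y$ from $B_n$ likewise. Then $f(x)=g(x)=F(x^+)$ on $[0,1)$, and Lem.~\ref{lem: potential} shows that $(f,g)$ is admissible for $k=1$. Hence
\begin{align}
\label{eq: extremal value}
u_1(A_n,B_n)\geq\frac2n\sum_{i=1}^nF(i/n)\geq\kappa-\frac2n.
\end{align}
\end{example}

\begin{proof}[Proof of Thm.~\ref{thm: ratio}]
If $\la_k(A+B)=0$, then $u_k(A,B)\leq\tr(A+B)=s_k(A+B)$. Otherwise, rescale so that $\la_k(A+B)=1$. Then $s_k(A+B)=k+\ex(A+B)$.

Let $(f,g)$ be admissible. On $[0,a]$ we use $f,g\leq k$. On $[1,\infty)$ we use $\int_1^\infty f\leq\int_1^\infty\tr P_x\,dx=\ex(A)$, and similarly for $g$. On $[a,1]$ we match $x$ with $\bar x$ and use Eqs.~\ref{eq: admissible} and \ref{eq: alignment vs angles}. This gives
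\[
\int_0^\infty(f+g)\leq k(1+a)+\int_a^1\|P_xQ_{\bar x}\|_{(k)}\,dx+\ex(A)+\ex(B).
\]
At $y=\bar x$, the two fractions in Prop.~\ref{prop: angles} are $w(x)$ and $w(\bar x)$. So the right hand side is at most
\[
k\Big(1+a+\int_a^1h(x)h(\bar x)\,dx\Big)+(t_1+t_2)\int_a^1w+\big(\ex(A)+\ex(B)\big)\Big(1-\int_a^1w\theta\Big).
\]
By Lem.~\ref{lem: integrals} and Eq.~\ref{eq: kappa as cost}, this is at most $\kappa(k+t_1+t_2)=\kappa\,s_k(A+B)$. The bound follows from Lem.~\ref{lem: thresholds}. By Eqs.~\ref{eq: copies} and \ref{eq: extremal value}, the pairs $(A_n\otimes I_k,B_n\otimes I_k)$ show that $\kappa$ is optimal.
\end{proof}

\subsection{Almost commuting summands}
The program can collect a small gain from each of many blocks, whereas the norm of a direct sum sees only one block. This produces the cube root.

\begin{proof}[Proof of Thm.~\ref{thm: cube root}]
The upper bound is proven in App.~\ref{sec: appendix}. For the example, Eq.~\ref{eq: copies} reduces us to $k=1$. Let $P,Q$ be rank-$1$ projectors on $\bC^2$ with $\|PQ\|=1/n$, and put
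\[
A:=\bigoplus_{m=1}^n\frac{m-1+P}{n},\qquad B:=\bigoplus_{m=1}^n\frac{n-m+Q}{n}.
\]
Then $s_1(A+B)=1+n^{-2}$. Since $\|[P,Q]\|=n^{-1}\sqrt{1-n^{-2}}$, we also have $\|[A,B]\|\leq n^{-3}$.

Take $X:=\bigoplus_mP/n$ and $Y:=\bigoplus_mQ/n$. For $x,y\in[0,1)$ with $x^+=i/n$ and $y^+=j/n$, we get $f(x)+g(y)=(2n+2-i-j)/n$. If $i+j\leq n$, this is at most $2$, and the $i$th block of $P_x+Q_y$ is $P+I$. If $i+j=n+1$, it equals $1+1/n$, and that block is $P+Q$. If $i+j\geq n+2$, it is at most $1\leq\|P_x+Q_y\|$. So $(f,g)$ is admissible. Its value is $1+1/n$, and $1/n-1/n^2\geq1/(2n)$.
\end{proof}

\section{Applications to comparing sums}
\label{sec: comparison}
Suppose that $(A,B)$ is $k$-dominated by $(\tilde A,\tilde B)$, with all four operators positive semi-definite. Conjugate $X$ by a unitary that carries $A$ to $\tilde A$, and $Y$ by one that carries $B$ to $\tilde B$. This shows that functions admissible for the first pair are admissible for the second. Thm.~\ref{thm: ratio} then gives
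\begin{align}
\label{eq: gamma upper}
s_k(A+B)\leq u_k(A,B)\leq u_k(\tilde A,\tilde B)\leq\kappa\,s_k(\tilde A+\tilde B).
\end{align}
We improve the constant for $k=1$ and then construct lower bounds.

\subsection{The largest eigenvalue}
Define $\omega(A,B):=\sup_{x,y\geq0}\|xP_x+yQ_y\|$. By Eq.~\ref{eq: two projectors}, $\omega$ is a function of the spectra and the alignment terms of order $1$, and it is monotone under $1$-domination.

\begin{prop}
\label{prop: three halves}
For positive semi-definite $A$ and $B$,
\begin{align}
\omega(A,B)\leq\|A+B\|\leq\frac32\,\omega(A,B).
\end{align}
\end{prop}
\begin{proof}
The first inequality holds because $xP_x\leq A$ and $yQ_y\leq B$. For the second, we may assume $\omega(A,B)=1$. Then $A,B\leq I$, and $\|P_xQ_y\|\leq h(x)h(y)$ on $(0,1)^2$ by Eq.~\ref{eq: test}.

Let $v$ be a unit eigenvector of $A+B$ with eigenvalue $\la:=\|A+B\|$. Put $\xi:=A^{-2}v$ and $\zeta:=B^{-2}v$. For $r\in[0,1]$, define
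\[
\xi_r:=3\int_r^1x\,P_x\xi\,dx,\qquad\zeta_r:=3\int_{1-r}^1y\,Q_y\zeta\,dy.
\]
In an eigenspace of $A$ with eigenvalue $b>0$, the component of $\xi_r$ is that of $v$ multiplied by $\frac32(1-r^2/b^2)_+$. Over $r\in[0,1]$, this multiplier integrates to $b$ and its square integrates to $6b/5$. Hence
\[
\int_0^1\xi_r\,dr=Av,\qquad\int_0^1\|\xi_r\|^2dr=\frac65\langle v,Av\rangle,
\]
and the same holds for $\zeta_r$ and $B$. By the Cauchy--Schwarz inequality,
\begin{align}
\label{eq: jensen}
\la^2=\Big\|\int_0^1(\xi_r+\zeta_r)\,dr\Big\|^2\leq\frac65\la+2\operatorname{Re}\int_0^1\langle\xi_r,\zeta_r\rangle\,dr.
\end{align}
The set of $r$ with $1-y<r<x$ has length $(x+y-1)_+$, so
\[
\int_0^1\langle\xi_r,\zeta_r\rangle\,dr=9\int_0^1\!\!\int_0^1xy\,(x+y-1)_+\langle P_x\xi,Q_y\zeta\rangle\,dx\,dy.
\]
In the integrand, we estimate
\[
2|\langle P_x\xi,Q_y\zeta\rangle|\leq2h(x)h(y)\|P_x\xi\|\|Q_y\zeta\|\leq h(y)^2\|P_x\xi\|^2+h(x)^2\|Q_y\zeta\|^2.
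\]
Since $y\,h(y)^2=1-y$ and $\int_0^1(1-y)(x+y-1)_+\,dy=x^3/6$, the first of these two terms contributes
\[
\frac32\int_0^1x^4\|P_x\xi\|^2dx=\frac3{10}\langle\xi,A^5\xi\rangle=\frac3{10}\langle v,Av\rangle.
\]
The second contributes $\frac3{10}\langle v,Bv\rangle$. Thus Eq.~\ref{eq: jensen} gives $\la^2\leq(\frac65+\frac3{10})\la=\frac32\la$.
\end{proof}

The constant cannot be lowered. In the following example, the two eigenbases are the Helmert basis \cite{Lancaster} and its reversal.

\begin{example}
\label{ex: helmert}
For $n\geq2$, consider the space of vectors in $\bC^n$ whose coordinates sum to zero. Let $V_i$ be the subspace on which the first $i$ coordinates agree, and $V'_j$ the subspace on which the last $j$ agree. Let $R_i$ and $R'_j$ be their projectors, so that $R_n=R'_n=0$. Put
\[
A:=\frac1n\sum_{i=1}^nR_i,\qquad B:=\frac1n\sum_{j=1}^nR'_j.
\]
For $x,y\in[0,1)$, we have $P_x=R_{nx^+}$ and $Q_y=R'_{ny^+}$.

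Let $i,j<n$ with $i+j\geq n$. Suppose that $\xi\in V_i$ has repeated coordinate $b$ and $\zeta\in V'_j$ has repeated coordinate $b'$. The other coordinates of $\xi$ sum to $-ib$, so
\[
\|\xi\|^2\geq i|b|^2+\frac{i^2|b|^2}{n-i}=\frac{n|b|^2}{h(i/n)^2},
\]
and similarly for $\zeta$. If $\mathbf 1$ is the all-ones vector, then $\xi-b\mathbf 1$ and $\zeta-b'\mathbf 1$ have disjoint supports. Expanding their inner product gives
\[
|\langle\xi,\zeta\rangle|=n|bb'|\leq h(i/n)h(j/n)\|\xi\|\|\zeta\|.
\]
So $\|R_iR'_j\|\leq c(i/n,j/n)$, an inequality that is trivial for the remaining $i,j$. It follows that $\|P_xQ_y\|\leq c(x,y)$ on $(0,1)^2$, and hence $\omega(A,B)\leq1$.

Now take the vector $v$ with coordinates $v_m=m-(n+1)/2$. The projector $R_i$ replaces its first $i$ coordinates by their mean. Thus $\|v-R_iv\|^2=(i^3-i)/12$ and $\|v\|^2=(n^3-n)/12$, so
\[
\frac{\langle v,Av\rangle}{\|v\|^2}=1-\frac1n\sum_{i=1}^n\frac{i^3-i}{n^3-n}=1-\frac{n+2}{4n}.
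\]
The same value is obtained for $B$. Therefore $\|A+B\|\geq\frac32-\frac1n$.
\end{example}

\subsection{Lower bounds on the comparison constants}
Any pair that obeys the angle bounds of Ex.~\ref{ex: extremal} can be compared with that example, once the spectra have been made equal.

\begin{lem}
\label{lem: padding}
Let $0\leq A,B\leq I$ act on a space of dimension at least $k$. If $\|P_xQ_y\|_{(k)}\leq k\,c(x,y)$ for all $x,y\in(0,1)$, then $\gamma_k\geq s_k(A+B)/k$.
\end{lem}
\begin{proof}
Fix $n$. Obtain $A',B'$ from $A,B$ by rounding eigenvalues down to multiples of $1/n$, and denote their spectral projectors by $P'_x,Q'_y$. For $x\in[0,1)$, we have $P'_x=P_r$ for all $r$ slightly below $x^+$, and likewise for $Q'_y$. By the continuity of $c$,
\begin{align}
\label{eq: rounded}
\|P'_xQ'_y\|_{(k)}\leq k\,c(x^+,y^+)\quad\text{for all }x,y\in[0,1).
\end{align}
Put $A'':=A_n\otimes I_k$ and $B'':=B_n\otimes I_k$, and consider the pairs
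\begin{align}
&(A'\oplus0\oplus A''\oplus0,\ \ B'\oplus0\oplus0\oplus B''),\label{eq: pair one}\\
&(A'\oplus0\oplus A''\oplus0,\ \ 0\oplus B'\oplus B''\oplus0).\label{eq: pair two}
\end{align}
Their spectra agree. For $x,y\in[0,1)$, the alignment term of the first is at most $k+k\,c(x^+,y^+)$ by Eqs.~\ref{eq: alignment vs angles} and \ref{eq: rounded}. That of the second is at least this large by Eq.~\ref{eq: extremal angles}. For other $x,y$, one of the projectors is $0$ or $I$ and the two terms coincide. So the first pair is $k$-dominated by the second.

The sum of the second pair has norm $1$. The $k$ largest eigenvalues of the sum of the first add up to at least $s_k(A+B)-2k/n$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm: comparison}]
Eq.~\ref{eq: gamma upper} gives $\gamma_k\leq\kappa$. Prop.~\ref{prop: three halves} and the monotonicity of $\omega$ give $\gamma_1\leq3/2$. Lem.~\ref{lem: padding}, applied to the pairs of Ex.~\ref{ex: helmert} tensored with $I_k$, gives $\gamma_k\geq3/2$.

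For the remaining bound, define $b_1>\cdots>b_k$ in $[a,1]$ by $F(b_i)=i/k$. Put $A:=\operatorname{diag}(b_1,\ldots,b_k)$ and $B:=\operatorname{diag}(b_k,\ldots,b_1)$. Then $P_x$ selects at most $kF(x)$ initial coordinates, and $Q_y$ selects at most $kF(y)$ final ones. By Lem.~\ref{lem: potential},
\[
\|P_xQ_y\|_{(k)}\leq k\big(F(x)+F(y)-1\big)_+\leq k\,c(x,y).
\]
The mean of the $b_i$ is a Riemann sum for the decreasing function $F^{-1}:[0,1]\to[a,1]$, whose integral is $\int_0^1F=\kappa/2$. Its error is at most $(1-a)/k<2/(3k)$. Lem.~\ref{lem: padding} gives $\gamma_k\geq\tr(A+B)/k\geq\kappa-4/(3k)$.
\end{proof}

We note three consequences, all for positive semi-definite pairs.
\begin{enumerate}
\item Let $v_k(A,B)$ be any upper bound on $s_k(A+B)$ that is monotone under $k$-domination. If $v_k\leq C's_k$ in all dimensions, then the argument of Eq.~\ref{eq: gamma upper} gives $C'\geq\gamma_k$. So no such bound improves the worst-case ratio of $u_k$ by more than $4/(3k)$.

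\item For $k=1$, change the second operator in Eq.~\ref{eq: pair one} to $B'\oplus0\oplus B''\oplus0$. The resulting pair has the same norms $\|P_x+Q_y\|$ as the pair in Eq.~\ref{eq: pair two}. Hence these norms and the spectra determine $\|A+B\|$ within a factor of $3/2$, and within no smaller dimension-free factor.

\item If $(A,B)$ is $k$-dominated by $(\tilde A,\tilde B)$ for every $k\in[d]$, then $\la(A+B)$ is weakly majorized by $\kappa\la(\tilde A+\tilde B)$. The comparison with constant $\kappa$ then holds in every unitarily invariant norm.
\end{enumerate}

\section{Concluding remarks}
\label{sec: conclusion}
Positivity cannot be dropped from Thm.~\ref{thm: ratio}. Subtracting the identity from $A_n$ in Ex.~\ref{ex: extremal} lowers both $u_1$ and $s_1$ by $1$. For large $n$, this leaves $u_1>0$ and $s_1=0$. Thm.~\ref{thm: cube root}, on the other hand, survives shifting and scaling. For self-adjoint summands whose spectra lie in intervals of length $L$, it bounds the error by $Ck(L\|[A,B]\|)^{1/3}$. The case of a vanishing commutator is Theorem~3.5 of Ref.~\cite{Alhejji}, which we have not used.

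We have not determined $\gamma_k$ for any $k\geq2$. We also do not know the best constant in the third consequence above. The pairs used to prove $\gamma_k\to\kappa$ are only shown to be dominated at a single order, so they do not decide that question.

\appendix
\section{The upper bound in Thm.~\ref{thm: cube root}}
\label{sec: appendix}
We show that a largest $k$ eigenvalue space of $A+B$ nearly attains the alignment terms along a line of thresholds, after a small shift. In the two lemmas below, $A$ and $B$ are arbitrary self-adjoint operators, $H:=A+B$ and $\epsilon:=\|[A,B]\|$. The letter $C$ denotes an absolute constant whose value may change.

We use a standard commutator estimate. If $\phi$ is smooth with $\phi',\phi''\in L^2(\bR)$, $S$ is self-adjoint and $T$ is any operator, then
\begin{align}
\label{eq: commutator}
\|[\phi(S),T]\|\leq\big(\|\phi'\|_{L^2}+\|\phi''\|_{L^2}\big)\|[S,T]\|.
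\end{align}
Indeed, by Plancherel and Cauchy--Schwarz, $\phi'(x)=\int e^{irx}\mu(r)\,dr$ with $\|\mu\|_{L^1}\leq\|\phi'\|_{L^2}+\|\phi''\|_{L^2}$. Then $\phi(x)=\phi(0)+\int(ir)^{-1}(e^{irx}-1)\mu(r)\,dr$, and $\|[e^{irS},T]\|\leq|r|\|[S,T]\|$.

Fix a smooth function $\chi:\bR\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. The first lemma uses exponential weights, as in the solution of Sylvester's equation \cite[Sec.~VII.2]{Bhatia} and the projector estimates of Arad, Kuwahara and Landau \cite{AKL}.

\begin{lem}
\label{lem: compression}
Let $P$, $Q$ and $R$ be the spectral projectors of $A$ for $[x,\infty)$, of $B$ for $[y,\infty)$ and of $H$ for $(-\infty,x+y-2]$. Then $R(P+Q)R\leq(1+C\epsilon)R$.
\end{lem}
\begin{proof}
After shifting $A$ and $B$, we may assume $x=1$ and $y=0$. For $r\geq0$, put $\phi_r(t):=e^{rt}\chi(t)$ and
\[
T(r):=Pe^{-rA}\phi_r(H)e^{-rB}Q.
\]
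We have $\|Pe^{-rA}\|\leq e^{-r}$, $\|\phi_r(H)\|\leq1$ and $\|e^{-rB}Q\|\leq1$. So $T(r)\to0$ as $r\to\infty$. Since $H-A=B$,
\[
T'(r)=Pe^{-rA}[B,\phi_r(H)]e^{-rB}Q.
\]
The $L^2$ norm of $re^{rt}$ on $(-\infty,0]$ is $\sqrt{r/2}$, and $\chi'$ is supported in $[-1,0]$. Hence $\|\phi_r'\|_{L^2}+\|\phi_r''\|_{L^2}\leq C(1+r)^2$. By Eq.~\ref{eq: commutator},
\[
\|P\chi(H)Q\|=\|T(0)\|\leq C\epsilon\int_0^\infty e^{-r}(1+r)^2dr\leq C\epsilon.
\]
Let $S$ be the block row $\chi(H)^{1/2}(P\ \ Q)$. The diagonal blocks of $S^*S$ have norm at most $1$, and the off-diagonal blocks have norm at most $C\epsilon$. So $\|SS^*\|\leq1+C\epsilon$. Finally, $RSS^*R=R(P+Q)R$, because $\chi(H)R=R$.
\end{proof}

Let $\tau:=\la_k(H)$ and $W:=P_{\da k}(H)$. The second lemma uses a smooth partition of the spectrum of $H$, in the manner of the IMS localization formula \cite{Simon}.

\begin{lem}
\label{lem: near optimal}
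If $x+y=\tau+5$, then
\begin{align}
s_k(P_x+Q_y)\leq\tr W(P_{x-4}+Q_{y-4})+Ck\epsilon.
\end{align}
\end{lem}
\begin{proof}
Put $M:=\chi(x-1-A)+\chi(y-1-B)$ and $M':=P_{x-4}+Q_{y-4}$. Then
\[
P_x+Q_y\leq M\leq P_{x-1}+Q_{y-1}\leq M'.
\]
Define $D_1:=\sin(\frac\pi2\chi(H-\tau-1))$ and $D_2:=\cos(\frac\pi2\chi(H-\tau-1))$, so that $D_1^2+D_2^2=I$. Two applications of Eq.~\ref{eq: commutator} give $\|[D_i,M]\|\leq C\|[H,M]\|\leq C\epsilon$. Since $M-\sum_iD_iMD_i=\sum_iD_i[D_i,M]$, we obtain
\begin{align}
\label{eq: ims}
M\leq D_1MD_1+D_2MD_2+C\epsilon.
\end{align}

The operator $D_1$ is supported where $H\leq\tau+1$. Lem.~\ref{lem: compression}, with thresholds $x-1$ and $y-1$, gives $D_1MD_1\leq(1+C\epsilon)D_1^2$.

Next, apply Lem.~\ref{lem: compression} to $(-A,-B)$ with thresholds $4-x$ and $4-y$. The first two projectors there are $I-P_{x-4}$ and $I-Q_{y-4}$. The third is the spectral projector of $H$ for $[\tau-1,\infty)$, which is at least $W$. Hence $W(2-M')W\leq(1+C\epsilon)W$, that is,
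\[
N:=W(M'-1+C\epsilon)W\geq0.
\]
The operator $D_2$ is supported where $H>\tau$, so $D_2=WD_2$. It follows that $D_2MD_2\leq D_2M'D_2\leq D_2^2+D_2ND_2$.

Eq.~\ref{eq: ims} now gives $M\leq1+C\epsilon+D_2ND_2$. Therefore
\[
s_k(P_x+Q_y)\leq k(1+C\epsilon)+\tr N\leq\tr(WM')+Ck\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Assume $0\leq A,B\leq I$, and put $\delta:=\|[A,B]\|$. Let $(f,g)$ be an optimal admissible pair. For $\eta>0$, define
\[
f_0(x):=f(x)-\tr(WP_{x-4\eta}),\qquad g_0(y):=g(y)-\tr(WQ_{y-4\eta}).
\]
Both functions vanish on $(-\infty,0)$, are non-positive on $[1,\infty)$, and have bounded support. Since $\int_0^\infty\tr(WP_{x-4\eta})\,dx=4k\eta+\tr(WA)$, and similarly for $B$,
\[
u_k(A,B)-s_k(A+B)-8k\eta=\int_{\bR}\big(f_0(x)+g_0(\tau+5\eta-x)\big)\,dx.
\]
The integrand is non-positive unless $x$ or $\tau+5\eta-x$ lies in $[0,1]$, which happens on a set of length at most $2$. By Eq.~\ref{eq: admissible} and Lem.~\ref{lem: near optimal} applied to $(A/\eta,B/\eta)$, it is everywhere at most $Ck\delta/\eta^2$. Thus
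\[
u_k(A,B)-s_k(A+B)\leq8k\eta+\frac{2Ck\delta}{\eta^2}.
\]
Take $\eta=\delta^{1/3}$ if $\delta>0$, and let $\eta\to0$ if $\delta=0$.
\end{proof}

\end{document}
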